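# A Consensus-Free Proof of the Dynamic Regret Bound for Any-Batch Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed Any-Batch Mirror Descent (DABMD) lets each node of a network process as many samples as its speed allows. Eshraghi and Liang (2020) bound its expected dynamic regret by controlling the disagreement among nodes and tracking a moving comparator. We give a short, self-contained proof that needs neither step and rests on one lemma about a convex potential. It yields the same bound with the network-dependent factor replaced by $9/4$, for any number of consensus iterations and for minibatch sizes that may be correlated across nodes and over time. It also avoids an invalid step in the original argument. Two examples show that the bound depends on the i.i.d. sampling assumption, which the original paper makes but its proof does not use.

## 1. Introduction

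Nodes in a computing network seldom run at the same speed, and a method that gives them equal work must wait for the slowest. DABMD (Eshraghi & Liang, 2020) fixes the duration of a round instead, so the minibatch sizes become random. The main result of that paper, its Theorem 2, bounds the expected dynamic regret in terms of the path length of the per-round minimizers and four statistics of the minibatch sizes.

The original proof uses four lemmas and a geometric mixing theorem of Nedić and Ozdaglar (2009). It also has a gap. Its inequality (35) enlarges a minibatch size to $b_{\max}$ in front of a difference of divergences that can be negative. The resulting Lemma 9, in which only the sizes are random, is false (Section 6.1).

Our starting point is that all nodes sample from one distribution, so they all descend the same population cost. Averaging cannot increase the network mean of a convex potential, and it is then irrelevant whether the nodes agree.

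**Contributions.** We prove Theorem 2 of Eshraghi and Liang (2020), with no term larger than in the original, in two steps. First, we compare each decision with the minimizer of the *previous* round, which reduces the regret to the path length plus a weighted sum of population errors. Second, we bound that sum using the Bregman distance to a sublevel set. No mixing theorem or consensus estimate is involved. Their Theorem 5, on multiple consensus iterations, follows with no further work.

## 2. Related Works

The argument draws on two lines of research.

### 2.1. Distributed Computation

The standard analysis of distributed first-order methods bounds the distance of each node from the network average. See Nedić and Ozdaglar (2009) and the recent monograph of Yuan et al. (2026). Shahrampour and Jadbabaie (2017) combine such a bound with a tracking lemma to control the dynamic regret of mirror descent, and Eshraghi and Liang (2020) follow their route. We know of no other proof of the any-batch bound. From these works we keep one step, the use of Jensen's inequality on doubly stochastic averaging. That homogeneous data weakens the role of the network has been observed in other settings (Li & Wai, 2024).

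### 2.2. Online Optimization

The one-step inequality of mirror descent (Beck & Teboulle, 2003) and its use on a population cost (Nemirovski et al., 2009) are classical. It is also known that playing the previous minimizer costs at most the path length times the Lipschitz constant (Yang et al., 2016; Zhao & Zhang, 2021).

Comparators that depend on the iterates come from last-iterate analysis (Shamir & Zhang, 2013). Closest to our lemma is the work of Beretta et al. (2026), who control the excess of a one-dimensional subgradient method over a level through its distance to an enlarged sublevel interval. We use a Bregman version of this idea in any dimension, and integrate over the level to handle random weights.

## 3. Network Model and Problem Formulation

### 3.1. Heterogeneous Time-Varying Computing Network

In round $t$, the $n$ nodes communicate through a doubly stochastic matrix $P^t$. Eshraghi and Liang also assume a lower bound $\eta\in(0,1)$ on the nonzero weights and a connectivity interval $B$. With $B_0=(n-1)B$, their bound involves

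$$\gamma=\frac{2(1+\eta^{-B_0})}{1-\eta^{B_0}}\ge 2,\qquad \Gamma=(1-\eta^{B_0})^{1/B_0}\in(0,1).$$

We use only double stochasticity.

### 3.2. Distributed Online Optimization

Let $\mathcal X\subset\mathbb R^d$ be compact and convex. The cost $f(\cdot,\omega)$ of a sample $\omega$ is convex and $L$-Lipschitz on $\mathcal X$, with subgradients satisfying $\|\nabla f\|_*\le L$. In round $t$, node $i$ processes $b_{i,t}$ samples, which define

$$f_{i,t}(x)=\sum_{s=1}^{b_{i,t}}f(x,\omega^s_{i,t}),\qquad f_t=\sum_{i=1}^n f_{i,t}.$$

The sizes satisfy $1\le b_{\min}\le b_{i,t}\le b_{\max}$, $\mathbb E[b_{i,t}]=b_{\rm avg}$ and $\mathbb E[b_{i,t}^2]=V_b$.

Let $F(x)=\mathbb E_\omega f(x,\omega)$ be the population cost. Adding a function of $\omega$ to $f$ changes neither the algorithm nor the regret, so we may take $F$ finite with $\min_{\mathcal X}F=0$.

As in the original paper, the samples are i.i.d. That paper does not spell out their joint law with the sizes, so we make it precise. Let $\mathcal F_t$ be generated by all earlier rounds and the sizes of round $t$. Given $\mathcal F_t$, each sample of round $t$ has the common distribution. Hence

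$$\mathbb E[f_{i,t}(u)\mid\mathcal F_t]=b_{i,t}F(u)\quad\text{for every }\mathcal F_t\text{-measurable }u\in\mathcal X. \tag{1}$$

The sizes may depend on one another and on all earlier rounds. Expectations are over both sizes and samples. Section 6 shows that the original bound fails if the samples are held fixed, or if the sizes may depend on the samples of their own round.

Let $x_t^*$ minimize $f_t$ over $\mathcal X$, with ties broken by any measurable rule based on the first $t$ rounds. The dynamic regret of the decisions $x_{i,t}$ is

$$\mathrm{Reg}^d_T=\frac1n\sum_{i=1}^n\sum_{t=1}^T\big(f_t(x_{i,t})-f_t(x_t^*)\big). \tag{2}$$

**Definition 1.** The Bregman divergence of a regularizer $r$ is $D(x,y)=r(x)-r(y)-\langle\nabla r(y),x-y\rangle$.

**Definition 2.** The regularizer is $\sigma$-strongly convex if $D(x,y)\ge\frac\sigma2\|x-y\|^2$ for all $x,y$.

The original paper assumes $\sigma$-strong convexity and two further conditions.

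(a) The function $D(x,\cdot)$ is convex on $\mathbb R^d$ for every $x\in\mathbb R^d$.

(b) $|D(x,z)-D(y,z)|\le M\|x-y\|$ for all $x,y,z\in\mathcal X$.

In place of (a), we need only the following consequence of it, derived in App. A.

(a′) The function $r$ is continuously differentiable on $\mathcal X$, and $D$ is jointly convex on $\mathcal X\times\mathcal X$.

Condition (a′) covers both examples named in that paper: the squared Euclidean distance, and the Kullback–Leibler divergence on a compact convex subset of the positive orthant. We write

$$R^2=\sup_{x,y\in\mathcal X}D(x,y),\qquad G=L^2/\sigma .$$

## 4. Distributed Any-Batch Mirror Descent

### 4.1. Algorithm Description

Fix step sizes $\alpha_0\ge\alpha_1\ge\dots>0$ and any initial decisions $x_{i,1}\in\mathcal X$. In round $t$, node $i$ performs consensus averaging, any-batch computation and a local update:

$$\begin{gathered}
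y_{i,t}=\sum_{j=1}^nP^t_{ij}x_{j,t},\qquad g_{i,t}=\frac1{b_{i,t}}\sum_{s=1}^{b_{i,t}}\nabla f(y_{i,t},\omega^s_{i,t}),\\
x_{i,t+1}=\operatorname*{argmin}_{x\in\mathcal X}\Big\{\langle g_{i,t},x\rangle+\frac1{\alpha_t}D(x,y_{i,t})\Big\}.
\end{gathered}\tag{3}$$

### 4.2. Theoretical Results

Let $I$ be a uniformly random node, independent of everything else, and let $Z_t=F(y_{I,t})\ge0$ be its population error. The lemma bounds weighted sums of these errors. The weights may depend on the errors in any way.

**Lemma 1.** *For any random variables $w_t\in[0,b_{\max}]$ with $\mathbb E[w_t^2]\le V_b$,*

$$\sum_{t=1}^T\mathbb E[w_tZ_t]\le\frac{GV_b}{2b_{\min}}\sum_{t=1}^T\alpha_t+\frac{3b_{\max}R^2}{2\alpha_T}+\frac34\,b_{\min}G\alpha_0T. \tag{4}$$

App. B contains the proof.

**Theorem 2.** *With $C=9/4$, the decisions of DABMD satisfy*

$$\begin{aligned}
\mathbb E[\mathrm{Reg}^d_T]\le{}& C\sum_{t=1}^T\frac{nb_{\rm avg}L^2\alpha_0}{\sigma}+\sum_{t=1}^T\frac{nV_bL^2}{2\sigma b_{\min}}\alpha_t\\
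&+\sum_{t=1}^T\frac{Mnb_{\max}\,\mathbb E\|x^*_{t+1}-x^*_t\|}{\alpha_t}+\frac{2nb_{\max}R^2}{\alpha_{T+1}}.
\end{aligned}\tag{5}$$

App. C contains the proof.

*Remark 1.* Theorem 2 of Eshraghi and Liang (2020) is (5) with $C=2\big(2+\frac{n\gamma}{1-\Gamma}\big)\ge8$ and with $\alpha_{T+1}$ in place of $\alpha_t$ in the third term. Both changes enlarge the right-hand side, so their theorem follows.

*Remark 2.* Sublevel sets are needed only because the sizes may be dependent over time. If the sizes in each round are independent of earlier rounds, the proof is shorter still, and it needs convexity of $D$ only in the second argument and only on $\mathcal X$ (end of App. C). For dependent sizes we do not claim this further relaxation of (a).

**Corollary 3.** *Suppose that $\sum_{t=1}^T\mathbb E\|x^*_{t+1}-x^*_t\|\le A$. The constant step size $\alpha=\sqrt{4b_{\min}b_{\max}(MA+2R^2)/(11\,TGV_b)}$ gives*

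$$\mathbb E[\mathrm{Reg}^d_T]\le n\sqrt{11\,TG\,(MA+2R^2)\,b_{\max}V_b/b_{\min}}.$$

To see this, use $b_{\rm avg}\le V_b/b_{\min}$ in (5) and substitute $\alpha$.

## 5. Multiple Consensus Iterations

Running $k$ consensus iterations per round replaces $P^t$ in (3) by its $k$th power, which is again doubly stochastic. Theorem 2 therefore applies unchanged.

**Corollary 4.** *For every $k\ge1$, DABMD with $k$ consensus iterations satisfies (5) with $C=9/4$.*

This implies Theorem 5 of Eshraghi and Liang (2020). That theorem is (5) with

$$C=\Big(2+\frac{n\gamma^{(k)}}{1-\Gamma^{(k)}}\Big)\big(1+2\sqrt n\,e^{-k/n^3}\big)\ge4,$$

where $\gamma^{(k)}$ and $\Gamma^{(k)}$ are the parameters of the $k$th powers.

## 6. Examples

The examples below justify the reading of the sampling assumption in Section 3.2. They play no part in the proof. In both, $n=2$, $P^t_{ij}=1/2$, $\mathcal X=[-1,1]$, $r(x)=x^2/2$, $f(x,\omega)=\omega x$ and $x_{i,1}=0$. The two nodes share one estimate $y_t$, and the step size $\alpha$ is constant.

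### 6.1. Fixed Samples

Let the samples be uniform on $\{-1,3\}$. Let a fair coin set $(b_{1,t},b_{2,t})$ to $(1,2)$ or $(2,1)$ in each round. Condition on the event, of positive probability, that each node's stream begins with $-1,3$ in each of the first $T+1$ rounds. Take $\alpha=T^{-1/2}$.

The two minibatch gradients are $-1$ and $1$, so $y_t=0$ throughout. However, $f_t(x)=x$ and $x_t^*=-1$. The regret is $T$ and the path length is zero, while the original bound is $O(\sqrt T)$.

Thus the bound, and Lemma 9 of the original paper, fail when the expectation is over the sizes alone. Any proof has to use the randomness of the samples.

### 6.2. Sample-Dependent Minibatch Sizes

Let each node have an i.i.d. stream, uniform on $\{-4,6\}$, in each round. Take $K\ge10$, $\alpha=K^{-2}$ and $T=K^4$. In each round a fair coin picks one node to process $K$ samples. The other node stops after its first sample if that sample is $-4$, and otherwise also processes $K$.

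Each $g_{i,t}$ is independent of $y_t$ and has mean $-\frac14+\frac5{4K}\le-\frac18$. Inequality (7) of App. A, with $u=1$ and $G=36$, gives after averaging and summing

$$\frac18\sum_{t=1}^T\mathbb E[1-y_t]\le\frac1{2\alpha}+18\alpha T=O(K^2).$$

Write $f_t(x)=S_tx$. Then $S_t$ is independent of $y_t$ and has mean $(3K+1)/2$, so

$$\mathbb E[\mathrm{Reg}^d_T]\ge\sum_{t=1}^T\mathbb E[S_t]\,\mathbb E[y_t+1]=\Omega(K^5).$$

If $S_t\le0$, the first $K$ terms of one of the streams sum to at most $4$. By Hoeffding's inequality, $x_t^*=-1$ except with probability $e^{-\Omega(K)}$. The original bound is therefore $O(K^4)$, and it fails for large $K$.

## 7. Conclusion

The dynamic regret bound for DABMD follows from the one-step mirror descent inequality, applied to a potential that averaging cannot increase. Because the nodes share a sample distribution, the bound needs no connectivity assumption. Establishing a benefit from communication would require a different kind of estimate.

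## References

Bauschke, H. H. and Borwein, J. M. Joint and separate convexity of the Bregman distance. *Studies in Computational Mathematics*, 8, 2001.

Beck, A. and Teboulle, M. Mirror descent and nonlinear projected subgradient methods for convex optimization. *Operations Research Letters*, 31(3):167–175, 2003.

Beretta, G., Cesari, T., Colomboni, R., and Paudice, A. New bounds for the last iterate of the stochastic subgradient method. arXiv:2606.24879, 2026.

Eshraghi, N. and Liang, B. Distributed online optimization over a heterogeneous network with any-batch mirror descent. In *Proc. ICML*, PMLR 119:2933–2942, 2020.

Li, Q. and Wai, H.-T. Tighter analysis for decentralized stochastic gradient method: Impact of data homogeneity. arXiv:2409.04092, 2024.

Nedić, A. and Ozdaglar, A. Distributed subgradient methods for multi-agent optimization. *IEEE Transactions on Automatic Control*, 54(1):48–61, 2009.

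Nemirovski, A., Juditsky, A., Lan, G., and Shapiro, A. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4):1574–1609, 2009.

Shahrampour, S. and Jadbabaie, A. Distributed online optimization in dynamic environments using mirror descent. *IEEE Transactions on Automatic Control*, 63(3):714–725, 2017.

Shamir, O. and Zhang, T. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *Proc. ICML*, 2013.

Yang, T., Zhang, L., Jin, R., and Yi, J. Tracking slowly moving clairvoyant: Optimal dynamic regret of online learning with true and noisy gradient. In *Proc. ICML*, 2016.

Yuan, D., Proutiere, A., and Shi, G. Multi-agent online optimization. arXiv:2612.43892, 2026.

Zhao, P. and Zhang, L. Improved analysis for dynamic regret of strongly convex and smooth functions. In *Proc. L4DC*, 2021.

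## A. Additional Preliminaries

The facts in this appendix are standard. We prove them for completeness.

**Condition (a) implies (a′).** Let $y=\mu y_1+(1-\mu)y_2$ with $\mu\in[0,1]$. The function $x\mapsto\mu D(x,y_1)+(1-\mu)D(x,y_2)-D(x,y)$ is affine, and by (a) it is nonnegative on $\mathbb R^d$. Its slope $\nabla r(y)-\mu\nabla r(y_1)-(1-\mu)\nabla r(y_2)$ is therefore zero. So $\nabla r$ is affine, and $D(x,y)$ is a nonnegative quadratic form in $x-y$, which gives (a′). See Bauschke and Borwein (2001) for a study of the two convexity notions.

**One step of mirror descent.** By the AM–GM inequality and strong convexity, for all $u,v\in\mathcal X$ and $\alpha>0$,

$$L\|u-v\|\le\frac{\alpha G}2+\frac{D(u,v)}\alpha. \tag{6}$$

Write $y,g,x^+,\alpha$ for $y_{i,t},g_{i,t},x_{i,t+1},\alpha_t$. For every $u\in\mathcal X$, first-order optimality in (3) gives

$$\alpha\langle g,x^+-u\rangle\le\langle\nabla r(x^+)-\nabla r(y),u-x^+\rangle=D(u,y)-D(u,x^+)-D(x^+,y).$$

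By (6), $\alpha\langle g,y-x^+\rangle\le\alpha^2G/2+D(x^+,y)$. Adding the two inequalities,

$$D(u,x^+)\le D(u,y)-\alpha\langle g,y-u\rangle+\frac{\alpha^2G}2. \tag{7}$$

Taking $u=y$ gives $D(y,x^+)\le\alpha^2G/2$. Since $F$ is $L$-Lipschitz, (6) then yields

$$F(x^+)\le F(y)+\alpha G. \tag{8}$$

## B. Proof of Lemma 1

For a level $c\ge0$, define

$$\phi_c(x)=\min\{D(u,x):u\in\mathcal X,\ F(u)\le c\}.$$

This function takes values in $[0,R^2]$ and vanishes where $F\le c$. It is convex, being a partial minimum of a jointly convex function over a convex set.

**Drift.** In the notation of App. A, and with $(z)_+=\max\{z,0\}$, we claim that

$$\mathbb E[\phi_c(x^+)\mid\mathcal F_t]\le\phi_c(y)-\alpha\,(F(y)-c)_++\frac{\alpha^2G}2\,\mathbf 1\{c<F(y)+\alpha G\}. \tag{9}$$

If $c\ge F(y)+\alpha G$, both sides vanish by (8). Otherwise, apply (7) to the point $u$ attaining $\phi_c(y)$, which is unique and $\mathcal F_t$-measurable. Convexity of the costs and (1) give

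$$\mathbb E[\langle g,y-u\rangle\mid\mathcal F_t]\ge F(y)-F(u)\ge(F(y)-c)_+,$$

where the last step holds because $F(u)\le c$, and $u=y$ when $F(y)\le c$. This proves (9).

Let $\Phi_t=\mathbb E\,\phi_c(y_{I,t})$. By Jensen's inequality and double stochasticity, $\Phi_{t+1}\le\mathbb E\,\phi_c(x_{I,t+1})$. Hence

$$\alpha_t\,\mathbb E(Z_t-c)_+\le\Phi_t-\Phi_{t+1}+\frac{\alpha_t^2G}2\Pr(c<Z_t+\alpha_tG). \tag{10}$$

**Summing over time.** At $c=0$, summing (10) gives

$$\sum_{t=1}^T\alpha_t\,\mathbb EZ_t\le R^2+\frac G2\sum_{t=1}^T\alpha_t^2. \tag{11}$$

For general $c$, divide (10) by $\alpha_t$ before summing. Since $1/\alpha_t$ is nondecreasing and $0\le\Phi_t\le R^2$, summation by parts gives

$$\sum_{t=1}^T\mathbb E(Z_t-c)_+\le\frac{R^2}{\alpha_T}+\frac G2\sum_{t=1}^T\alpha_t\Pr(c<Z_t+\alpha_tG). \tag{12}$$

**Integrating over the level.** For any $\kappa>0$,

$$w_tZ_t=\frac{\kappa w_t^2}2+\frac1\kappa\int_0^{\kappa w_t}(Z_t-c)\,dc\le\frac{\kappa w_t^2}2+\frac1\kappa\int_0^{\kappa b_{\max}}(Z_t-c)_+\,dc .$$

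Take expectations and sum over $t$. Apply (12), then the identity $\int_0^\infty\Pr(c<Y)\,dc=\mathbb EY$ for $Y\ge0$, and then (11):

$$\begin{aligned}
\sum_{t=1}^T\mathbb E[w_tZ_t]&\le\frac{\kappa TV_b}2+\frac{b_{\max}R^2}{\alpha_T}+\frac G{2\kappa}\sum_{t=1}^T\alpha_t(\mathbb EZ_t+\alpha_tG)\\
&\le\frac{\kappa TV_b}2+\frac{b_{\max}R^2}{\alpha_T}+\frac G{2\kappa}\Big(R^2+\frac{3G}2\sum_{t=1}^T\alpha_t^2\Big).
\end{aligned}$$

Choose $\kappa=G\bar\alpha/b_{\min}$, where $\bar\alpha=\frac1T\sum_{t=1}^T\alpha_t$. The first term becomes the first term of (4). Since $\bar\alpha\ge\alpha_T$ and $\sum_t\alpha_t^2\le\alpha_0T\bar\alpha$, the last term is at most $b_{\max}R^2/(2\alpha_T)+\frac34b_{\min}G\alpha_0T$. This gives (4). ∎

## C. Proof of Theorem 2

Let $N_t=\sum_ib_{i,t}$, so that $f_t$ is $N_tL$-Lipschitz. By (2),

$$\mathbb E[\mathrm{Reg}^d_T]=\sum_{t=1}^T\mathbb E[f_t(x_{I,t})-f_t(x_t^*)].$$

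For the first round, (6) with $\alpha=2\alpha_1$ gives

$$f_1(x_{I,1})-f_1(x_1^*)\le N_1\Big(\alpha_1G+\frac{R^2}{2\alpha_1}\Big). \tag{13}$$

For round $t+1$, where $1\le t<T$, we pass through the previous minimizer. The points $x_{i,t+1}$ and $x_t^*$ are $\mathcal F_{t+1}$-measurable. So (1), (8) and $F\ge0$ give

$$\begin{aligned}
\mathbb E[f_{t+1}(x_{I,t+1})-f_{t+1}(x_t^*)]&=\mathbb E\big[N_{t+1}\big(F(x_{I,t+1})-F(x_t^*)\big)\big]\\
&\le\mathbb E[N_{t+1}(Z_t+\alpha_tG)].
\end{aligned}\tag{14}$$

Condition (b) gives $D(u,v)=D(u,v)-D(v,v)\le M\|u-v\|$. Hence, by (6),

$$f_{t+1}(x_t^*)-f_{t+1}(x_{t+1}^*)\le N_{t+1}\Big(\frac{\alpha_tG}2+\frac{M\|x_{t+1}^*-x_t^*\|}{\alpha_t}\Big). \tag{15}$$

Add the expectations of (13)–(15) over all rounds, using $\mathbb EN_t=nb_{\rm avg}$ and $N_t\le nb_{\max}$:

$$\begin{aligned}
\mathbb E[\mathrm{Reg}^d_T]\le{}&\sum_{t<T}\mathbb E[N_{t+1}Z_t]+\frac32nb_{\rm avg}G\alpha_0T\\
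&+\frac{nb_{\max}R^2}{2\alpha_T}+\sum_{t<T}\frac{Mnb_{\max}\,\mathbb E\|x_{t+1}^*-x_t^*\|}{\alpha_t}.
\end{aligned}$$

Apply Lemma 1 with $w_t=N_{t+1}/n$ for $t<T$ and $w_T=0$. These weights lie in $[0,b_{\max}]$, and $\mathbb E[w_t^2]\le V_b$ by convexity of the square. Since $b_{\min}\le b_{\rm avg}$, the coefficient of $nb_{\rm avg}G\alpha_0T$ is at most $\frac32+\frac34=\frac94$. The coefficient of $nb_{\max}R^2/\alpha_T$ is $\frac12+\frac32=2$. As $\alpha_T\ge\alpha_{T+1}$, this proves (5). ∎

**The case in Remark 2.** If the sizes in each round are independent of earlier rounds, then $w_t$ is independent of $Z_t$. Let $x^\circ$ minimize $F$, and use the single potential $D(x^\circ,\cdot)$, assumed convex on $\mathcal X$. Inequality (7), Jensen's inequality and summation by parts give

$$\sum_{t=1}^T\mathbb E[w_tZ_t]\le b_{\rm avg}\sum_{t=1}^T\mathbb EZ_t\le b_{\rm avg}\Big(\frac{R^2}{\alpha_T}+\frac G2\sum_{t=1}^T\alpha_t\Big).$$

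Since $b_{\rm avg}\le\min\{b_{\max},V_b/b_{\min}\}$, this implies (4), and App. B is not needed.
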